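\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eff}{\phi_{\mathrm{eff}}}
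\newcommand{\obj}{\phi_{\mathrm{obj}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fr}{frac}

\title{Tight Sample Complexity of Learning to Select\\ Batches of Cuts in Branch-and-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Branch-and-cut (B\&C) solvers add cutting planes in rounds: they score a pool of $r$ candidates, add the best $\kappa$, re-solve the relaxation, and repeat this $R$ times. When the score is a ReLU network with $W$ parameters, $L$ hidden layers and $U$ neurons, Cheng and Basu bound the pseudo-dimension of the resulting tree size by $\Oh(LW(\kappa R\log r+\log U))$. We determine how far this bound can be improved. For fully connected networks whose depth is above a constant and at most polynomial in the width, the correct order is
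\[
W\Big(L\log U+R\,\min\big\{\kappa\log(r/\kappa),\ \log r+L\log U\big\}\Big).
\]
Up to logarithms, a round therefore costs the minimum of batch size and depth, where the earlier bound charges their product. For linear scores the correct order is $WR\log r$ for every batch size $\kappa\le r/2$. The lower bounds hold for integer programs of polynomial size, with Gomory cuts read from the simplex tableau, the standard efficacy and objective parallelism features, and arbitrary node and variable selection rules. They apply to every learning algorithm and determine the sample complexity up to a constant factor. The upper bounds hold for any sequential process that acts on rankings of scores. They also remove the cross terms from the known bound for learning several linear policies at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

Integer programs $\max\{\cc^\T\x \mid A\x\le\mathbf b,\ \x\in\Z^n_+\}$ are usually solved by branch-and-cut (B\&C). Much of the cutting takes place at the root of the search tree, where the solver alternates between solving the linear programming (LP) relaxation and tightening it. More cuts are generated than can be kept, so the candidates are scored and the best ones enter the LP together, as a batch. Algorithm~\ref{alg:root} describes this procedure. All of its components other than the score are deterministic and do not depend on the parameter vector $\w$.

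\begin{algorithm}[H]
\caption{Cutting in Batches at the Root}\label{alg:root}
\begin{algorithmic}[1]
\Require Instance $I$, parameters $\w$, rounds $R$, pool size $r$, batch size $\kappa$, node limit $H$.
\For{$t=1$ to $R$}
  \State Solve the current LP. If it is infeasible or its solution $\x^*$ is integral, \textbf{break}.
  \State \textbf{Separation:} Generate a list of at most $r$ candidate cuts.
  \State \textbf{Scoring:} Compute $\psi(\phi(s,a),\w)$ for each candidate $a$, where $s$ is the current state.
  \State \textbf{Selection:} Take the $\kappa$ best candidates (all, if there are fewer), breaking ties by list order.
  \State Add the selected cuts to the LP in list order.
\EndFor
\State \textbf{Branching:} Solve the strengthened problem by branch-and-bound, without further cuts.
\Ensure $V(I,\w)=\min\{H,\ \text{number of nodes created}\}$.
\end{algorithmic}
\end{algorithm}

Here $\phi$ is a fixed feature map and $\psi$ is a linear function or a neural network. The hybrid selector of the solver SCIP is linear in four features \citep{achterberg2007,turner2023}. For a cut $\bm\alpha^\T\x\le\beta$, the two that matter in this paper are the \emph{efficacy} and the \emph{objective parallelism},
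\[
\eff=\frac{\bm\alpha^\T\x^*-\beta}{\|\bm\alpha\|_2},\qquad
\obj=\frac{|\bm\alpha^\T\cc|}{\|\bm\alpha\|_2\|\cc\|_2}.
\]
The third, integral support, equals $1$ on pure integer programs. The fourth, directed cutoff distance, needs an incumbent solution. None exists during the loop of Algorithm~\ref{alg:root}, so we set it to $0$.

How many training instances are needed to choose $\w$? \citet[Proposition~4.1]{cheng2025} address this through the pseudo-dimension of the class $\V=\{V(\cdot,\w)\}$. For a ReLU network with $W$ parameters, $L$ hidden layers and $U$ hidden neurons, they prove
\begin{equation}\label{eq:CB}
\Pdim(\V)=\Oh\big(LW(\kappa R\log r+\log U)\big).
\end{equation}
For linear scores their framework gives $\Oh(W\kappa R\log r)$. Their argument considers every state that some sequence of $\kappa R$ cuts could reach, and pays for every layer of the network on this whole collection. As a result, depth, batch size and number of rounds are multiplied together. We ask which of these products are really present.

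\section{Prior work and our contributions}\label{sec:prior}

We review how cuts are selected in computational studies and what is known about generalization, and then state our results.

\subsection{Related empirical work}

\paragraph{One cut per round.} \citet{tang2020} train a neural policy that picks one Gomory cut from the tableau before each re-solve. This corresponds to $\kappa=1$.

\paragraph{Batches of cuts.} \citet{huang2022} rank candidates with a multilayer perceptron and keep those at the top. \citet{turner2023} tune the four weights of SCIP's selector, in experiments with $50$ rounds of $10$ cuts. Thus both linear and neural scores are used with batches.

\subsection{Related theoretical work}

Let $N^*(\varepsilon,\delta)$ be the least $N$ for which some learner has the following guarantee. For every distribution $\D$, given $N$ independent instances from $\D$, with probability at least $1-\delta$ it outputs $\widehat\w$ such that
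\[
\E_{I\sim\D}V(I,\widehat\w)\le\inf_{\w}\E_{I\sim\D}V(I,\w)+\varepsilon H .
\]
The learner sees the instances in full and has unlimited computing power. Uniform convergence \citep{li2001} shows that minimizing the empirical cost achieves
\begin{equation}\label{eq:UC}
N^*(\varepsilon,\delta)=\Oh\left(\frac{\Pdim(\V)+\log(1/\delta)}{\varepsilon^2}\right).
\end{equation}

\paragraph{Upper bounds.} This approach to algorithm configuration is due to \citet{gupta2017}, and \citet{balcan2018} brought it to tree search. For one cut chosen from $r$ candidates, the pseudo-dimension is $\Oh(W\log(rW))$ with linear scores \citep{balcan2021} and $\Oh(WL\log(U+r))$ with ReLU networks \citep{cheng2024}. The sequential bounds of \citet{balcan2021,balcan2022} and \citet{cheng2025} charge each decision the logarithm of its number of possible outcomes, which for a batch grows almost linearly with $\kappa$. For $d$ linear policies used over $M$ rounds, where policy $k$ has $W_k$ parameters and $\rho_k$ actions, \citet[Proposition~3.4]{cheng2025} obtain
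\begin{equation}\label{eq:CBlinear}
\Pdim(\V)=\Oh\Big(M\sum_{j=1}^d W_j\sum_{k=1}^d\log\rho_k\Big).
\end{equation}

\paragraph{Lower bounds.} The closest result is that of \citet{khalife2025}. They consider a single cut, chosen by a ReLU network that reads the whole instance, and show that $\Omega(\overline WL\log(\overline W/L)/\varepsilon)$ samples are needed, where $\overline W$ omits some first-layer weights. Their bound does not involve $R$, $\kappa$ or $r$, and it leaves a gap of $1/\varepsilon$ to the upper bound. \citet{sharma2026} proves hardness of empirical tuning for Chv\'atal--Gomory cuts, including a one-variable batch model, together with capacity lower bounds for several algorithms. That one real parameter can encode a long sequence of decisions is a theme of that work, and goes back at least to \citet{balcan2017}. For abstract autoregressive classes, \citet{joshi2025} show that the VC dimension can grow linearly with the number of steps. Finally, root cuts are known to change the tree size exponentially \citep{balcan2021,cheng2026}.

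\subsection{Our contribution}

We prove matching upper and lower bounds for Algorithm~\ref{alg:root} (Theorems~\ref{thm:linear} and~\ref{thm:relu}). The table compares them with \citet{cheng2025}. It omits logarithmic factors, which the theorems also determine.

\begin{center}
\begin{tabular}{lll}
\toprule
Score & Earlier upper bound & Correct order\\
\midrule
Linear & $WR\kappa$ & $WR$\\
ReLU network & $WR\,\kappa L$ & $WR\min\{\kappa,L\}+WL$\\
\bottomrule
\end{tabular}
\end{center}

The minimum reflects two separate limits. In one round, a network can expose only about $\log r+L\log U$ new bits of each parameter. The selected batch can pass only about $\kappa\log(r/\kappa)$ bits to the next round. We construct integer programs that attain the smaller limit in every round. Their LP relaxation remembers which cuts were chosen and reports this to the network through the efficacies of the next pool.

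The lower bounds use an ordinary separator and ordinary features. They hold for all learners and have the optimal dependence $1/\varepsilon^2$ on the accuracy. Our general upper bound also replaces \eqref{eq:CBlinear} by $\Oh(M\sum_kW_k\log(d\rho_k))$, which is optimal for bounded $d$ (Proposition~\ref{prop:joint}).

Several ingredients are borrowed. Counting sign patterns one stage at a time is the method of \citet{bartlett1998,bartlett2019}; see also \citet{alonso2007} for parallel computations. This method alone would remove $\kappa$ from the linear bound at the price of extra logarithms. Our Lemma~\ref{lem:local}, which gives the sharp bounds, combines a perturbation argument in the style of \citet{warren1968} and \citet{goldberg1995} with the idea of charging a cell to a few defining objects \citep{clarkson1989}. Our networks use bit extraction \citep{bartlett1998,bartlett2019}, sawtooth functions \citep{telgarsky2016}, and the fact that a deep network can store a number of reals proportional to its size \citep{daubechies2022}. As in \citet{balcan2021}, large trees come from a variant of the example of \citet{jeroslow1974}.

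\section{General Framework and Sample Complexity Bounds}\label{sec:general}

We work with a process whose transitions may use the entire ranking of the candidates. There are $d$ action types and a fixed schedule in which type $k$ occurs $M_k\ge1$ times. A state $s$ offers a set $\A_k^s$ of at most $r_k$ candidates of type $k$, where $r_k\ge2$. This set may be empty. Throughout, $\sgn$ takes values in $\{-1,0,1\}$.

\begin{algorithm}[H]
\caption{A Sequential Ranking Process}\label{alg:rank}
\begin{algorithmic}[1]
\Require Instance $I$, schedule $k_1,k_2,\dots$, parameters $\w=(\w^1,\dots,\w^d)$ with $\w^k\in\R^{W_k}$.
\State Let $s$ be the initial state of $I$.
\For{each step $t$ of the schedule, with $k=k_t$}
  \State Compute $f(a)=\psi_k(\phi_k(s,a),\w^k)$ for all $a\in\A_k^s$.
  \State Move to a state determined by $s$, $t$ and the signs $\sgn(f(a)-f(a'))$, $a,a'\in\A_k^s$.
\EndFor
\Ensure A cost $V(I,\w)$ determined by the final state.
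\end{algorithmic}
\end{algorithm}

Each $\psi_k$ is linear or is a ReLU multilayer perceptron whose weights and biases are the entries of $\w^k$. It has $L_k$ hidden layers and $U_k$ hidden neurons, with $L_k=U_k=0$ in the linear case. Put
\[
W=\sum_{k=1}^dW_k,\qquad \lambda_k=(L_k+1)\log(U_k+2).
\]
We drop subscripts when $d=1$. The decision process of \citet[Algorithm~2]{cheng2025} is the special case in which the schedule repeats $1,\dots,d$ a total of $M$ times, $r_k=\rho_k$, only the best candidate matters, and the state records the accumulated penalty.

\begin{definition}\label{def:tree}
A \emph{sign tree} is a finite rooted ternary tree in which each internal node $\nu$ has a type $k$ and a polynomial $p_\nu$ in $\w^k$. A parameter vector $\w$ determines a path from the root to a leaf by following the edge $\sgn p_\nu(\w^k)$ at each node. A \emph{joint path} of several sign trees is a tuple of paths, one per tree, determined by a common $\w$.
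\end{definition}

The next lemma says that it is enough to count joint paths on $W$ trees at a time. The number $N$ of trees then enters with exponent $W$, however deep the trees are.

\begin{lemma}\label{lem:local}
Consider $N\ge W$ sign trees. Suppose that polynomials of type $k$ have degree at most $\beta_k\ge1$, that every path has at most $\tau_k\ge1$ nodes of type $k$, and that any $W$ of the trees have at most $K$ joint paths. Then the number of joint paths of all $N$ trees is at most
\[
K\binom NW\prod_{k=1}^d\left(\frac{4e\beta_k\tau_kW}{W_k}\right)^{W_k}.
\]
\end{lemma}

We apply the lemma twice, first to the layers of a network and then to the steps of the process.

\begin{theorem}\label{thm:upper}
Let $\V$ be the cost class of Algorithm~\ref{alg:rank}.
\begin{enumerate}
\item[(i)] We have $\displaystyle\Pdim(\V)=\Oh\Big(\sum_{k=1}^dM_kW_k\big(\log(r_kW/W_k)+\lambda_k\big)\Big)$.
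\item[(ii)] If $d=1$ and at each step every state has at most $\rho\ge2$ possible successors, then
\[
\Pdim(\V)=\Oh\Big(W\big(\lambda+\log r+M\min\{\log\rho,\ \log r+\lambda\}\big)\Big).
\]
\end{enumerate}
\end{theorem}

For linear scores, part (i) shows that the terms $W_j\log\rho_k$ with $j\ne k$ in \eqref{eq:CBlinear} are unnecessary.

\begin{proposition}\label{prop:joint}
In the decision process of \citet{cheng2025} with linear scores,
\[
\Pdim(\V)=\Oh\Big(M\sum_{k=1}^dW_k\log(d\rho_k)\Big).
\]
For all $d,M\ge1$ and $W_k,\rho_k\ge2$, some such process has $\Pdim(\V)\ge M\sum_k(W_k-1)\lfloor\log_2\rho_k\rfloor$.
\end{proposition}

\begin{remark}
Since $\log d\le\sum_k\log\rho_k$, this bound is never worse than \eqref{eq:CBlinear}. When $W_k=\rho_k=2$ for all $k$, it improves $d^2M$ to $dM\log(2d)$.
\end{remark}

\section{Application to Branch-and-Cut}\label{sec:bc}

Algorithm~\ref{alg:root} is a ranking process with one action type and $R$ steps. Each state has at most $(er/\kappa)^\kappa$ successors, so Theorem~\ref{thm:upper} gives the following.

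\begin{proposition}\label{prop:rootupper}
Let $r\ge2$ and $1\le\kappa\le r$. For every separator and every feature map, the cost class of Algorithm~\ref{alg:root} satisfies $\Pdim(\V)=\Oh(WR\log r)$ for linear scores, and
\[
\Pdim(\V)=\Oh\Big(W\big(L\log(2U)+R\min\{\kappa\log(er/\kappa),\ \log r+L\log(2U)\}\big)\Big)
\]
for ReLU networks. The same bounds hold for mixed-integer programs.
\end{proposition}

For the lower bounds we fix the solver, so that only the instances are ours to design.

\begin{definition}\label{def:standard}
In the \emph{standard setting}, instances are pure integer programs with integral $A$ and $\mathbf b$, and the features are SCIP's four. The separator takes the $r$ fractional variables farthest from an integer, or all fractional variables if there are fewer. Slack variables are not candidates, and ties and list order are decided by index. For each chosen variable, with tableau row $x_j+\sum_i\bar a_is_i=x_j^*$ in the nonbasic variables $s_i$, it returns the cut of \citet{gomory1958},
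\[
x_j+\sum_i\lfloor\bar a_i\rfloor s_i\le\lfloor x_j^*\rfloor,
\]
written in the original variables. Branch-and-bound has zero gap tolerance. It uses an arbitrary node selection rule and an arbitrary rule for choosing a fractional variable to branch on.
\end{definition}

In both theorems below we assume
\begin{equation}\label{eq:range}
R\ge2,\qquad 1\le\kappa\le r/2,\qquad H\ge4rR,\qquad 0<\varepsilon,\delta<1/200 .
\end{equation}

\begin{theorem}\label{thm:linear}
In the standard setting, linear scores satisfy
\[
\Pdim(\V)=\Theta(R\log r),\qquad N^*(\varepsilon,\delta)=\Theta\left(\frac{R\log r+\log(1/\delta)}{\varepsilon^2}\right).
\]
For any $W\ge2$, the same holds with $WR\log r$ in place of $R\log r$ if the features are replaced by $(\eff,\obj,m\obj,\dots,m^{W-2}\obj)$, where $m$ is the number of rows of the input.
\end{theorem}

\begin{theorem}\label{thm:relu}
In the standard setting, let the score be a fully connected ReLU network with $L\ge18$ hidden layers of width $u\ge18$, so that $U=uL$ and $W=\Theta(u^2L)$. Put
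\[
D^*=W\Big(L\log u+R\min\big\{\kappa\log(r/\kappa),\ \log r+L\log u\big\}\Big).
\]
Then
\[
\Pdim(\V)=\Omega(D^*),\qquad N^*(\varepsilon,\delta)=\Omega\left(\frac{D^*+\log(1/\delta)}{\varepsilon^2}\right).
\]
If $L\le u^{\Oh(1)}$, both bounds are tight up to a constant factor.
\end{theorem}

The two lower bounds share one construction (Lemma~\ref{lem:realize}). Its variables are arranged in $R-1$ stages, and a stage becomes fractional once $\kappa$ cuts have been added for each earlier stage. The constraints are monotone, which makes the Gomory cut of each such variable a simple bound $x_j\le1$. The objective parallelism of this cut is a constant that we may prescribe. Its efficacy is a prescribed affine function of the earlier selections. We use the first as the address of a real number stored in $\w$, and the second to subtract the digits of that number which have already been read. In the last round, one chosen digit decides whether a particular cut is offered. With this cut the tree has at most $2rR$ nodes. Without it, every tree has at least $H$ nodes.

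\begin{remark}
The instances have $\Oh(rR+\log H)$ variables, all with values in $\{0,1,2\}$. Their encoding length is polynomial in $r$, $R$, $W$ and $\log H$. The cuts in each pool have pairwise orthogonal normals. The theorems therefore remain true for a selector that scans cuts in order of score and skips those nearly parallel to a cut already accepted.
\end{remark}

\begin{remark}
Suppose that a total of $\kappa R$ cuts is to be added using SCIP's linear score. By Theorem~\ref{thm:linear}, adding them one at a time makes the pseudo-dimension larger by a factor $\Theta(\kappa)$ than adding them in batches of $\kappa$. By Theorem~\ref{thm:relu}, for a network this saving begins, up to logarithms, only when the batch size exceeds the depth.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}

We have determined the sample complexity of score-based cut selection at the root. The factor $WR$ in \eqref{eq:CB} is necessary, already for Gomory cuts and standard features. The factor $\kappa L$ can be lowered to $\min\{\kappa,L\}$, up to logarithms and an additive term $WL$, and no further.

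Some gaps remain. Theorem~\ref{thm:relu} does not cover networks with fewer than $18$ layers, and when the depth is superpolynomial in the width our bounds differ by a factor of up to $\log(uL)/\log u$. Proposition~\ref{prop:joint} leaves a factor of up to $\log d$. Our lower bounds also use weights with many significant bits. This cannot be avoided, since weights with $b$ bits give pseudo-dimension at most $Wb$. It would be useful to know how the dependence on $R$ changes when scores are separated by a margin or the instances are randomly perturbed.

\begin{thebibliography}{99}\small

\bibitem[Achterberg(2007)]{achterberg2007}
T.~Achterberg. \emph{Constraint Integer Programming}. PhD thesis, TU Berlin, 2007.

\bibitem[Alonso and Monta\~na(2007)]{alonso2007}
C.~L. Alonso and J.~L. Monta\~na. Vapnik--Chervonenkis dimension of parallel arithmetic computations. In \emph{ALT}, 2007.

\bibitem[Anthony and Bartlett(1999)]{anthony1999}
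M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Balcan et~al.(2017)]{balcan2017}
M.-F. Balcan, V.~Nagarajan, E.~Vitercik, and C.~White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. In \emph{COLT}, 2017.

\bibitem[Balcan et~al.(2018)]{balcan2018}
M.-F. Balcan, T.~Dick, T.~Sandholm, and E.~Vitercik. Learning to branch. In \emph{ICML}, 2018.

\bibitem[Balcan et~al.(2021)]{balcan2021}
M.-F. Balcan, S.~Prasad, T.~Sandholm, and E.~Vitercik. Sample complexity of tree search configuration: Cutting planes and beyond. In \emph{NeurIPS}, 2021.

\bibitem[Balcan et~al.(2022)]{balcan2022}
M.-F. Balcan, S.~Prasad, T.~Sandholm, and E.~Vitercik. Improved sample complexity bounds for branch-and-cut. In \emph{CP}, 2022.

\bibitem[Bartlett et~al.(1998)]{bartlett1998}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.

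\bibitem[Bartlett et~al.(2019)]{bartlett2019}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.

\bibitem[Cheng and Basu(2025)]{cheng2025}
H.~Cheng and A.~Basu. Generalization guarantees for learning branch-and-cut policies in integer programming. arXiv:2505.11636, 2025.

\bibitem[Cheng and Basu(2026)]{cheng2026}
H.~Cheng and A.~Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.

\bibitem[Cheng et~al.(2024)]{cheng2024}
H.~Cheng, S.~Khalife, B.~Fiedorowicz, and A.~Basu. Sample complexity of algorithm selection using neural networks and its applications to branch-and-cut. In \emph{NeurIPS}, 2024.

\bibitem[Clarkson and Shor(1989)]{clarkson1989}
K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.

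\bibitem[Daubechies et~al.(2022)]{daubechies2022}
I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constructive Approximation}, 55, 2022.

\bibitem[Goldberg and Jerrum(1995)]{goldberg1995}
P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem[Gomory(1958)]{gomory1958}
R.~E. Gomory. Outline of an algorithm for integer solutions to linear programs. \emph{Bulletin of the AMS}, 64, 1958.

\bibitem[Gupta and Roughgarden(2017)]{gupta2017}
R.~Gupta and T.~Roughgarden. A PAC approach to application-specific algorithm selection. \emph{SIAM Journal on Computing}, 46, 2017.

\bibitem[Huang et~al.(2022)]{huang2022}
Z.~Huang et~al. Learning to select cuts for efficient mixed-integer programming. \emph{Pattern Recognition}, 123, 2022.

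\bibitem[Jeroslow(1974)]{jeroslow1974}
R.~G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. \emph{Mathematical Programming}, 6, 1974.

\bibitem[Joshi et~al.(2025)]{joshi2025}
N.~Joshi et~al. A theory of learning with autoregressive chain of thought. In \emph{COLT}, 2025.

\bibitem[Khalife and Lodi(2025)]{khalife2025}
S.~Khalife and A.~Lodi. How hard is learning to cut? Trade-offs and sample complexity. arXiv:2506.00252, 2025.

\bibitem[Li et~al.(2001)]{li2001}
Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62, 2001.

\bibitem[Milnor(1964)]{milnor1964}
J.~Milnor. On the Betti numbers of real varieties. \emph{Proceedings of the AMS}, 15, 1964.

\bibitem[Sharma(2026)]{sharma2026}
D.~Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

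\bibitem[Tang et~al.(2020)]{tang2020}
Y.~Tang, S.~Agrawal, and Y.~Faenza. Reinforcement learning for integer programming: Learning to cut. In \emph{ICML}, 2020.

\bibitem[Telgarsky(2016)]{telgarsky2016}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem[Turner et~al.(2023)]{turner2023}
M.~Turner, T.~Koch, F.~Serrano, and M.~Winkler. Adaptive cut selection in mixed-integer linear programming. \emph{Open Journal of Mathematical Optimization}, 4, 2023.

\bibitem[Warren(1968)]{warren1968}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.

\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\begin{definition}
Instances $I_1,\dots,I_N$ are \emph{shattered} by $\V$ if there are thresholds $y_1,\dots,y_N$ such that every subset of $[N]$ equals $\{i\mid V(I_i,\w)>y_i\}$ for some $\w$. The \emph{pseudo-dimension} $\Pdim(\V)$ is the largest size of a shattered set.
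\end{definition}

\begin{lemma}[\citealp{warren1968,goldberg1995}]\label{lem:warren}
A list of $n\ge W$ polynomials of degree at most $\beta\ge1$ on $\R^W$ realizes at most $(8e\beta n/W)^W$ sign vectors in $\{-1,0,1\}^n$.
\end{lemma}

\begin{lemma}[\citealp{milnor1964}]\label{lem:milnor}
The common zero set of finitely many polynomials of degree at most $\beta\ge1$ on $\R^W$ has at most $\beta(2\beta-1)^{W-1}\le(2\beta)^W$ connected components.
\end{lemma}

\begin{lemma}[Theorem 5.2 in \citealp{anthony1999}]\label{lem:agnostic}
Let $0<\varepsilon,\delta<1/64$ and $D\ge1$. Suppose that, for every distribution on $[D]\times\{0,1\}$, a learner given $N$ samples returns with probability at least $1-\delta$ a classifier whose error exceeds that of the best classifier $[D]\to\{0,1\}$ by less than $\varepsilon$. Then $N=\Omega((D+\log(1/\delta))/\varepsilon^2)$.
\end{lemma}

\begin{lemma}\label{lem:solve}
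If $2^N\le(eN/W)^{3W}e^E$ with $E\ge0$, then $N=\Oh(W+E)$.
\end{lemma}
\begin{proof}
Since $\log(ex)\le x/12+\log12$ for $x>0$, we have $N\log2\le N/4+3W\log12+E$.
\end{proof}

We also use the standard estimate $\sum_{i\le k}\binom ni\le(en/k)^k$ for $1\le k\le n$.

\section{Proofs of the results from Section~\ref{sec:general}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Choose one witness $\w$ for each joint path. Let $\epsilon>0$ be smaller than every nonzero absolute value that a polynomial in the trees takes at a witness. For each internal node $\nu$ of each tree, choose levels
\[
-\epsilon<\epsilon_{\nu,1}<\epsilon_{\nu,2}<0<\epsilon_{\nu,3}<\epsilon_{\nu,4}<\epsilon .
\]
The image of a polynomial map $\R^{W_k}\to\R^{W_k+1}$ has measure zero. We may therefore choose the levels so that, for each $k$, no $W_k+1$ of the equations $p_\nu=\epsilon_{\nu,i}$ of type $k$ have a common solution.

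Given a joint path $\pi$, impose at each of its internal nodes the constraints
\[
p_\nu\le\epsilon_{\nu,1},\qquad\text{or}\qquad \epsilon_{\nu,2}\le p_\nu\le\epsilon_{\nu,3},\qquad\text{or}\qquad p_\nu\ge\epsilon_{\nu,4},
\]
according as $\pi$ follows the edge $-1$, $0$ or $1$. These constraints define a closed set $X^\pi=\prod_kX_k^\pi$ with $X^\pi_k\subseteq\R^{W_k}$, which contains the witness of $\pi$. Two different joint paths leave some common node along different edges, so the sets $X^\pi$ are pairwise disjoint.

For each $k$, choose a point of $X_k^\pi$ whose set $A_k$ of tight constraints is maximal under inclusion. Then $|A_k|\le W_k$. Let $Z_k$ be the connected component, through this point, of the set on which all constraints in $A_k$ hold with equality. The set $Z_k\cap X_k^\pi$ is nonempty and closed in $Z_k$. It is also open in $Z_k$, because by maximality all constraints outside $A_k$ are strict at each of its points. Hence $Z_k\subseteq X_k^\pi$. By disjointness, the tuple $(A_k,Z_k)_{k\in[d]}$ determines $\pi$.

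It remains to count these tuples. The constraints in $A_1\cup\dots\cup A_d$ come from at most $W$ trees. There are $\binom NW$ choices for a set of $W$ trees containing those, and at most $K$ choices for the restriction of $\pi$ to this set. The restriction has at most $2W\tau_k$ constraints of type $k$, which leaves at most $(2eW\tau_k/W_k)^{W_k}$ choices for $A_k$. By Lemma~\ref{lem:milnor}, there are then at most $(2\beta_k)^{W_k}$ choices for $Z_k$.
\end{proof}

The \emph{record} of a step consists of the signs of all hidden pre-activations on all candidates, together with the signs of all differences of scores.

\begin{lemma}\label{lem:step}
Fix a type $k$ and a list of at most $n$ states, where $n\ge W_k$. As $\w^k$ varies, the tuple of their records takes at most $(nr_k/W_k)^{3W_k}e^{\Oh(\lambda_kW_k)}$ values.
\end{lemma}
\begin{proof}
We omit the subscript $k$. Suppose first that $L\ge1$. Fix an input and the signs in the layers before layer $l$. The pre-activations in layer $l$ are then polynomials in $\w$ of degree at most $l$. Thus each input defines a sign tree that tests the $U$ neurons in layer order and has degree at most $L\le U$. Applying Lemma~\ref{lem:warren} once per layer shows that any $W$ of these trees have at most $(8eU^2)^{LW}$ joint paths. There are at most $nr$ inputs, and by repeating inputs we may assume that there are exactly $nr$. By Lemma~\ref{lem:local}, they have at most
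\[
(enr/W)^W(8eU^2)^{(L+1)W}
\]
joint activation patterns. If $L=0$, there is a single, empty pattern.

For a fixed pattern, the score differences are at most $nr^2$ polynomials of degree at most $L+1$. They have at most $(8e(L+1)nr^2/W)^W$ sign vectors. Multiplying the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Let $E=\sum_kM_kW_k(\log(r_kW/W_k)+\lambda_k)$, and note that $W=\Oh(E)$. Each instance defines a sign tree that tests the entries of the record at each successive step. The leaf reached determines the cost. We may take $\beta_k=L_k+1$ and $\tau_k=M_k(r_kU_k+r_k^2)$.

Consider any $W$ instances. Their records before step $t$ determine their states at step $t$. Applying Lemma~\ref{lem:step} with $n=W$ at every step shows that their trees have at most
\[
K=\prod_{k=1}^d\Big((r_kW/W_k)^{3W_k}e^{\Oh(\lambda_kW_k)}\Big)^{M_k}=e^{\Oh(E)}
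\]
joint paths. The product over $k$ in Lemma~\ref{lem:local} is also $e^{\Oh(E)}$. If $N\ge W$ instances are shattered, it follows that $2^N\le(eN/W)^We^{\Oh(E)}$. Lemma~\ref{lem:solve} gives $N=\Oh(E)$.

(ii) From one instance, at most $1+\rho+\dots+\rho^{M-1}\le\rho^M$ states can occur at the start of a step. Their records determine the cost. If $N\ge W$ instances are shattered, Lemma~\ref{lem:step} with $n=N\rho^M$ gives
\[
2^N\le(N\rho^Mr/W)^{3W}e^{\Oh(\lambda W)}.
\]
Hence $N=\Oh(W(\lambda+\log r+M\log\rho))$. Part (i) gives $N=\Oh(MW(\log r+\lambda))$, and we take the smaller bound.
\end{proof}

The lower bounds store a bit string $\omega\in\{0,1\}^n$ in the number
\begin{equation}\label{eq:theta}
\theta(\omega)=\sum_{\mu=1}^n\omega_\mu2^{-\mu}+\tfrac13\,2^{-n}\in(0,1).
\end{equation}
Its first $n$ binary digits are $\omega$. It is not a dyadic rational, which will rule out ties.

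\begin{proof}[Proof of Proposition~\ref{prop:joint}]
The upper bound follows from Theorem~\ref{thm:upper}(i), since $\sum_kW_k\log(W/W_k)\le W\log d$ by concavity.

For the lower bound, let $b_k=\lfloor\log_2\rho_k\rfloor$. Create an instance for each triple $(k,i,\mu)$ with $i\in[W_k-1]$ and $\mu\in[Mb_k]$. It offers only actions of type $k$, namely $j\in\{0,\dots,B-1\}$ with $B=2^{b_k}$. After actions $j_1,\dots,j_{t-1}$, put $\zeta_j=\sum_{t'<t}j_{t'}B^{-t'}+(j+\frac12)B^{-t}$. The feature vector of action $j$ has $2\zeta_j$ in coordinate $i$, $-\zeta_j^2$ in coordinate $W_k$, and zeros elsewhere. The cost is the $\mu$-th binary digit of $\sum_tj_tB^{-t}$.

Take $\w^k=(\theta_1,\dots,\theta_{W_k-1},1)$, where each $\theta_i$ stores an arbitrary string of length $Mb_k$. Action $j$ has score $\theta_i^2-(\theta_i-\zeta_j)^2$. By induction, $j_t$ is the $t$-th base-$B$ digit of $\theta_i$. The cost is therefore the $\mu$-th bit stored in $\theta_i$, and the instances are shattered.
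\end{proof}

\section{Proofs of the results from Section~\ref{sec:bc}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:rootupper}]
The next state is determined by the set of selected cuts, which is determined by the ranking and has size at most $\kappa$. Apply Theorem~\ref{thm:upper}(ii) with $M=R$ and $\rho=(er/\kappa)^\kappa$. The additive term $\log r$ is absorbed because $r\le\rho$.
\end{proof}

Together with \eqref{eq:UC}, this proves the upper bounds in Theorems~\ref{thm:linear} and~\ref{thm:relu}. Indeed, $\log(er/\kappa)=\Theta(\log(r/\kappa))$ for $\kappa\le r/2$, and $\log U=\Theta(\log u)$ for $L\le u^{\Oh(1)}$. The rest of this appendix proves the lower bounds, in the standard setting and under \eqref{eq:range}.

\subsection{Integer programs with prescribed cut features}

Let $T=R-1$ and fix an integer $q$ with $\kappa<q\le r$. Let $J$ be a disjoint union of \emph{stages} $J_1,\dots,J_T$, each of size $q$, and write $t(j)$ for the stage of $j$. For a function $g$ on $\R^J$ and a set $F\subseteq J$, we write $g(F)$ for its value at the indicator vector $\one_F$. Put
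\[
H_0=1+2\max\{0,\ qT-\kappa R+1\}\le2rR\le H/2 .
\]

\begin{definition}\label{def:plan}
A \emph{plan} consists of the following data.
\begin{itemize}
\item For each $j\in J$, a rational \emph{label} $p_j>0$.
\item For each $j\in J$, a \emph{gap} $g_j$. This is a rational affine function on $\R^J$ that is positive on $[0,1]^J$ and depends only on coordinates in stages before $t(j)$.
\item A \emph{test} $\Lambda$, which is a linear function on $\R^J$ with integer coefficients.
\end{itemize}
\end{definition}

We write $V(I,\psi)$ for the cost when the score is an arbitrary function $\psi$ of the features.

\begin{lemma}\label{lem:realize}
For every plan and every sufficiently small rational $\eta>0$, there are integer programs $I^0$ and $I^1$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\psi$, both $V(I^0,\psi)$ and $V(I^1,\psi)$ are at least $H_0$, and at least one of them equals $H$.
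\item[(b)] Let $F\subseteq J$ have exactly $\kappa$ elements in each stage, with $\Lambda(F)\in\{0,1\}$. Let $\psi$ be a function of $(\eff,\obj)$, and put $\psi_j=\psi(1-\eta g_j(F),\,\eta p_j)$. Suppose that
\begin{enumerate}
\item[(b1)] $g_{j'}(F)<g_j(F)$ whenever $t(j')<t(j)$;
\item[(b2)] $\psi_{j'}<\psi_j$ whenever $j'\notin F$, $j\in F$ and $t(j')\le t(j)$;
\item[(b3)] $\psi>\max_{j\notin F}\psi_j$ on $[0,1]\times[\frac12,1]$.
\end{enumerate}
Then $V(I^{\Lambda(F)},\psi)=H_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the programs.}
Fix $\chi\in\{0,1\}$. We describe $I^\chi$, using the same constants for both values of $\chi$. Let $\Delta$ be an integer larger than all values of all gaps on $[0,1]^J$. Introduce an extra index $*$ with $t(*)=T+1$ and
\[
g_*=(2\chi-1)(2\Lambda-1)\Delta .
\]
For every $F\subseteq J$, the value $g_*(F)$ is nonzero and changes sign with $\chi$. It equals $\Delta$ if $\Lambda(F)=\chi$.

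Let $C$ be an integer exceeding the absolute values of all coefficients of the functions $g_j$, $j\in J\cup\{*\}$, and of all their values on $[0,1]^J$. Define
\[
\hat g_j(\bm\xi)=g_j(\bm\xi)+C\Big(\sum_{i\in J:\ t(i)<t(j)}\xi_i-\kappa\,(t(j)-1)\Big),\qquad j\in J\cup\{*\}.
\]
Each $\hat g_j$ is nondecreasing in every coordinate and depends only on stages before $t(j)$. If $F$ has $n_j$ elements in those stages, then
\begin{equation}\label{eq:gate}
\hat g_j(F)\ \begin{cases}<0&\text{if }n_j<\kappa(t(j)-1),\\ =g_j(F)&\text{if }n_j=\kappa(t(j)-1),\\ >0&\text{if }n_j>\kappa(t(j)-1).\end{cases}
\end{equation}
In particular, $\hat g_j(F)\ne0$ for every $F$. Since $q>\kappa$, we also have $\hat g_j(J)>0$.

Let $\eta$ be small enough that all coefficients of each $\eta\hat g_j$, and all its values on $[0,1]^J$, have absolute value at most $1/8$, and that $\eta^2\sum_j(p_j^2+1)<1/8$. Let $k=\lceil\log_2H\rceil$. The nonnegative integer variables are $x_j$ and $y_j$ for $j\in J$, then $z_1,\dots,z_{2k}$, and at most four padding variables $z_i'$. With $\mathbf 2$ the all-twos vector, the constraints are
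\begin{align}
x_j&\le2, & x_j&\le2-\eta\,\hat g_j(\mathbf 2-\y) &&(j\in J),\label{eq:x}\\
y_j&\le2, & y_j&\le2x_j-1&&(j\in J),\label{eq:y}\\
\textstyle\sum_iz_i&\le k+1, & \textstyle\sum_iz_i&\le k+1-\eta\,\hat g_*(\mathbf 2-\y),\label{eq:z}
\end{align}
together with $\z\le\one$ and $\z'\le\one$. Rows containing $\eta$ are multiplied by an integer $Q\ge2$ that clears all denominators.

The objective coefficients are $\eta p_j$ for $x_j$, $\eta$ for $y_j$, and $\gamma(4k^2+2k-i)$ for $z_i$. The rational $\gamma>0$ is chosen so that the $\z$-part $\cc_z$ of the objective has norm in $[3/4,7/8]$. The squares of these coefficients sum to less than $1$. By Lagrange's theorem, every positive rational is a sum of at most four squares of positive rationals. We use this to give the padding variables positive coefficients such that $\|\cc\|_2=1$. The programs $I^0$ and $I^1$ differ only in the second constraint of \eqref{eq:z}.

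Every integer solution satisfies
\begin{equation}\label{eq:integer}
\x\le\one,\qquad\y\le\one,\qquad\textstyle\sum_iz_i\le k .
\end{equation}
Indeed, if $y_i\le1$ in all stages before $t(j)$, then $\hat g_j(\mathbf 2-\y)\ge\hat g_j(J)>0$. For $j\in J$ this forces $x_j\le1$ and then $y_j\le1$. For $j=*$ it forces $\sum_iz_i\le k$. We call $\sum_iz_i\le k$ the \emph{key cut}.

\medskip\noindent\textbf{Step 2: the LP solutions.}
For $F\subseteq J$, let $\mathrm{LP}(F)$ be the relaxation with the added constraints $x_j\le1$, $j\in F$. Define a point by $\bar\z'=\one$ and
\[
\bar\y=\mathbf 2-\one_F,\qquad
\bar x_j=\begin{cases}1&j\in F,\\2-\eta\max\{0,\hat g_j(F)\}&j\notin F,\end{cases}\qquad
\bar z_i=\begin{cases}1&i\le k,\\1-\eta\max\{0,\hat g_*(F)\}&i=k+1,\\0&i>k+1.\end{cases}
\]
It is feasible, because $|\eta\hat g_j(F)|\le1/8$. By induction over the stages and monotonicity of the $\hat g_j$, every feasible point satisfies $\x\le\bar\x$ and $\y\le\bar\y$, and hence $\sum_iz_i\le\sum_i\bar z_i$. All objective coefficients are positive, and those of $\z$ are strictly decreasing. So this point is the unique optimum of $\mathrm{LP}(F)$.

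Its fractional variables are the $x_j$ with $j\notin F$ and $\hat g_j(F)>0$, and also $z_{k+1}$ if $\hat g_*(F)>0$. Their distances from the nearest integer are $\eta\hat g_j(F)$ and $\eta\hat g_*(F)$, respectively.

\medskip\noindent\textbf{Step 3: the Gomory cuts.}
For each $j$, exactly one of the constraints \eqref{eq:x} and $x_j\le1$ (if present) is tight, and exactly one of \eqref{eq:y} is tight. We claim that the slacks of these $2|J|$ constraints are nonbasic in every basis representing the optimum. If $\hat g_*(F)<0$, no other tight constraint involves $\x$ or $\y$, so all of them are needed for full rank. If $\hat g_*(F)>0$, the other tight constraints are $2k-1$ bounds on $\z$, the second constraint of \eqref{eq:z}, and $\z'\le\one$. There are then exactly as many tight constraints as variables, and the basis is unique.

In terms of these slacks, $2-y_i=s$ for $i\notin F$, where $s$ is the slack of $y_i\le2$. For $i\in F$ we have $2-y_i=1+s'+2s''$, where $s'$ and $s''$ are the slacks of $y_i\le2x_i-1$ and $x_i\le1$. Substitute these expressions into the tight constraint of a fractional $x_j$, whose own slack has coefficient $1/Q$. The result is the tableau row of $x_j$, and all its nonbasic coefficients lie in $[0,1/2]$. They round down to zero, so the Gomory cut is $x_j\le1$. Its features are
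\begin{equation}\label{eq:features}
\eff=1-\eta\,\hat g_j(F),\qquad\obj=\eta p_j .
\end{equation}

If $z_{k+1}$ is fractional, the same substitution in \eqref{eq:z} gives
\[
\textstyle\sum_iz_i+\sum_l\bar a_ls_l=k+1-\eta\hat g_*(F),\qquad \bar a_l\in[0,1/2].
\]
Each $z_i$ with $i\ne k+1$ is nonbasic or is $1$ minus a nonbasic slack, so rounding does not affect these terms. The Gomory cut is therefore the key cut. Its efficacy lies in $[0,1]$. If $c_{\min}$ and $c_{\max}$ are the extreme entries of $\cc_z$, its objective parallelism is at least
\[
\sqrt{2k}\,c_{\min}\ge\|\cc_z\|_2\,\frac{c_{\min}}{c_{\max}}\ge\frac34\cdot\frac{2k}{2k+1}\ge\frac12 .
\]

\medskip\noindent\textbf{Step 4: the tree.}
Suppose that branching starts from $\mathrm{LP}(F)$ without the key cut. Consider points with $\x=\y=\one$ and $\z'=\one$. Such a point is feasible whenever $\z\in[0,1]^{2k}$ and $\sum_iz_i\le k+\frac12$. For every $k$-subset $S$ of $[2k]$, the point with $\z=\one_S$ lies in some leaf of the completed tree. Suppose that two different sets $S$ and $S'$ give the same leaf, and let $i\in S'\setminus S$. The branching constraints of the leaf define a box, so it also contains the point with $\z=\one_S+\frac12\one_{\{i\}}$. By \eqref{eq:integer} and the inequality $(k+\frac12)4k^2>k(4k^2+2k-1)$, this point is better than every integer solution. The leaf could then not have been closed. Hence there are at least $\binom{2k}k\ge2^k\ge H$ leaves, and the cost is $H$.

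Suppose instead that the key cut is present. For any $F'\supseteq F$, the unique optimum of $\mathrm{LP}(F')$ with the key cut is the point of Step~2 with $\bar z_{k+1}$ replaced by $0$. If $F'=J$, it is integral. Otherwise it violates \eqref{eq:integer}, so it is not integral, and each fractional variable is an $x_j\in(1,2)$ with $j\notin F'$. The child $x_j\ge2$ is infeasible because $\x\le\bar\x$. The child $x_j\le1$ replaces $F'$ by $F'\cup\{j\}$. No incumbent is found before $F'=J$. Under any node and variable selection rules, the tree thus has exactly $1+2|J\setminus F|$ nodes.

\medskip\noindent\textbf{Step 5: proof of (a).}
Before a round $t\le T$, fewer than $\kappa T$ cuts have been added. By induction, the current LP is some $\mathrm{LP}(F)$, and $\hat g_*(F)<0$ by \eqref{eq:gate}. By Steps~2 and~3, the pool consists of cuts $x_j\le1$, and neither the pool nor its features depend on $\chi$. Both programs therefore enter round $R$ with the same set $F$, and $|F|\le\kappa T$. By \eqref{eq:gate}, $\hat g_*(F)>0$ for at most one value of $\chi$. So at least one program never receives the key cut, and its cost is $H$. A program that does receive it gets at most $\kappa R-1$ other cuts, so its cost is at least $H_0$.

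\medskip\noindent\textbf{Step 6: proof of (b).}
Suppose that the cuts added before round $t\le T$ are those of $F\cap(J_1\cup\dots\cup J_{t-1})$. By \eqref{eq:gate}, the fractional variables are the $x_j$ in stage $t$ and the unselected $x_j$ in earlier stages, and for each of them $\hat g_j$ has the value $g_j(F)$. By (b1) and $q\le r$, the pool contains the cuts of all of $J_t$. By \eqref{eq:features}, the score of the cut $x_j\le1$ is $\psi_j$. By (b2), the batch is exactly $F\cap J_t$.

Thus round $R$ starts from $\mathrm{LP}(F)$. For $\chi=\Lambda(F)$ we have $\hat g_*(F)=\Delta$, so $z_{k+1}$ is the variable farthest from an integer and the key cut is in the pool. By (b3), it is selected. The batch also contains $\min\{\kappa-1,(q-\kappa)T\}$ cuts $x_j\le1$. By Step~4, the tree has exactly $H_0$ nodes.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $(I_i^0,I_i^1)$, $i\in[D]$, be pairs satisfying Lemma~\ref{lem:realize}(a) with a common $H_0$. Suppose that for every $\omega\in\{0,1\}^D$ there is $\w_\omega$ with $V(I_i^{\omega_i},\w_\omega)=H_0$ for all $i$. Then $\Pdim(\V)\ge D$ and $N^*(\varepsilon,\delta)=\Omega((D+\log(1/\delta))/\varepsilon^2)$.
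\end{lemma}
\begin{proof}
By (a), $V(I_i^\chi,\w_\omega)=H_0+(H-H_0)|\omega_i-\chi|$. Hence $I_1^0,\dots,I_D^0$ are shattered. Again by (a), every $\w$ determines some $\widehat\omega\in\{0,1\}^D$ such that
\[
V(I_i^\chi,\w)\ge H_0+(H-H_0)|\widehat\omega_i-\chi|\qquad\text{for all }i,\chi .
\]
Given labeled examples $(i,\chi)$, pass the instances $I_i^\chi$ to a learner for $\V$ and convert its output into the classifier $\widehat\omega$. Since $H-H_0\ge H/2$, excess cost at most $\varepsilon H$ gives excess classification error at most $2\varepsilon$. Now apply Lemma~\ref{lem:agnostic} with accuracy $3\varepsilon$.
\end{proof}

\subsection{Linear scores}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:linear}]
Take $q=r$ and $J_t=\{(t,j)\mid0\le j<r\}$. Let $b=\lfloor\log_2(r-\kappa+1)\rfloor=\Omega(\log r)$ and $B=2^b$. For digits $j_1,\dots,j_T\in\{0,\dots,B-1\}$, consider the set
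\begin{equation}\label{eq:windows}
F=\{(t,j)\mid j_t\le j\le j_t+\kappa-1\}.
\end{equation}
Every function $f:\{0,\dots,B-1\}\to\Z$ can be written as $f(i)=\sum_{j=i}^{i+\kappa-1}a_j$ with integers $a_j$. To see this, set $a_j=0$ for $j\ge B$ and solve for $a_{B-1},\dots,a_0$ in turn. Consequently there are rational linear functions $h_t$, depending only on stages before $t$, and integer linear functions $\Lambda_\mu$, $\mu\in[Tb]$, such that for every set \eqref{eq:windows},
\[
h_t(F)=\sum_{t'<t}j_{t'}B^{-t'},\qquad \Lambda_\mu(F)=\text{the $\mu$-th binary digit of }\sum_{t\le T}j_tB^{-t}.
\]
Plan $\mu$ has test $\Lambda_\mu$, and its labels and gaps are
\[
p_{t,j}=At+j,\qquad g_{t,j}=At+j(3+h_t)+\tfrac12B^{-t}j(j-\kappa+2).
\]
Here $A$ is an integer larger than $2A_0+4r$, where $A_0$ bounds all the functions $|g_{t,j}-At|$ on $[0,1]^J$. The gaps are then positive, and (b1) holds. We use one sufficiently small $\eta$ for all plans.

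Given $\omega\in\{0,1\}^{Tb}$, let $\theta=\theta(\omega)$ as in \eqref{eq:theta}. Let $j_t$ be its base-$B$ digits and $F$ the corresponding set \eqref{eq:windows}. Use the score $\psi=\eff+(3+\theta)\obj$. With $\zeta_t=B^t(\theta-h_t(F))+\kappa/2-1$, direct substitution gives
\[
\psi_{t,j}=1+\eta\Big((2+\theta)At+\tfrac12B^{-t}\big(\zeta_t^2-(j-\zeta_t)^2\big)\Big).
\]
Since $j_t<B^t(\theta-h_t(F))<j_t+1$, we have $|j-\zeta_t|<\kappa/2$ exactly when $j_t\le j\le j_t+\kappa-1$. Within a stage, the elements of $F$ therefore have strictly the highest scores. By the choice of $A$, every score in a stage exceeds all scores in earlier stages. This proves (b2). For small $\eta$, uniformly in $\theta$, all $\psi_{t,j}$ are below $3/2$, while $\psi\ge3/2$ on $[0,1]\times[\frac12,1]$. This proves (b3). As $\Lambda_\mu(F)=\omega_\mu$, Lemmas~\ref{lem:realize} and~\ref{lem:reduction} apply with $D=Tb=\Omega(R\log r)$.

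For general $W$, take $W-1$ copies of this family. Append redundant rows $z_1\le2$, which are never tight, so that all programs in copy $i$ have $m_i$ rows, with $m_1,\dots,m_{W-1}$ distinct. On each copy every score is a function of $(\eff,\obj)$, so (a) still applies. The class contains $\eff+P(m)\obj$ for every polynomial $P$ of degree at most $W-2$. By interpolation, we can make $P(m_i)=3+\theta_i$ for independently chosen $\theta_i$. This gives $D=(W-1)Tb$.
\end{proof}

\subsection{ReLU scores}

Let $\sigma(z)=\max\{0,z\}$. Put $v=\lfloor u/6\rfloor\ge3$, $\ell=\lfloor L/6\rfloor\ge3$, and $b_0=\ell\lfloor\log_2v\rfloor=\Theta(L\log u)$. The set of \emph{addresses} is
\[
\mathcal P=\{a+2va'\mid a,a'\in\Z,\ 0\le a<v,\ 0\le a'<v\ell\}.
\]
It has $v^2\ell=\Theta(W)$ elements, all smaller than $p^*-1$, where $p^*=2v^2\ell$.

\begin{lemma}\label{lem:network}
Let $B\ge2$, and let $\theta_i\in[0,1]$ for $i\in\mathcal P$. There is a ReLU network $\Psi(p,g)$ with $L$ hidden layers of width at most $u-1$ such that
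\[
\Psi(i+\pi/2,\ g)=\frac{\pi}{2B}-\dist(\theta_i+2-g,\ \pi\Z)
\]
for all $i\in\mathcal P$, $\pi\in(0,1]$ and $g\ge0$ with $0\le\theta_i+2-g\le3\cdot2^{b_0}\pi$.
\end{lemma}
\begin{proof}
For a period $\pi>0$ and $0\le z\le v\pi/2$,
\[
\dist(z,\pi\Z)=\sigma(z)+2\sum_{j=1}^{v-1}(-1)^j\sigma(z-j\pi/2).
\]
The arguments of $\sigma$ are linear in $(z,\pi)$, so the period may be an input. Moreover, $\dist(\dist(z,v\pi\Z),\pi\Z)=\dist(z,\pi\Z)$. Using the periods $v^{n-1}\pi,\dots,v\pi,\pi$ in turn, $n$ layers of $v$ neurons compute $\dist(z,\pi\Z)$ for $0\le z\le v^n\pi/2$. Any nonnegative quantity that is needed later is carried forward by one additional neuron per layer.

Let $p=i+\pi/2$ with $i=a+2va'$. The network has four parts.
\begin{enumerate}
\item With $\ell+1$ layers, compute $\dist(p,2v\Z)=a+\pi/2$. The input is in range because $p\le2v^2\ell\le v^{\ell+2}$.
\item With two layers, compute $\dist(a+\pi/2,\Z)=\pi/2$. Now $a$, $a'$ and $\pi$ are linear functions of the available quantities.
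\item With one layer, compute $\sigma(a-j+1)$ for $0\le j<v$. As functions of $a\in\{0,\dots,v-1\}$, these form a triangular basis. So for each $0\le c<v\ell$, the value $\theta_{a+2vc}$ is a fixed linear combination of them. Next,
\[
\sum_{c=0}^{v\ell-1}\Big(\sigma(\theta_{a+2vc}+a'-c)-\sigma(\theta_{a+2vc}+a'-c-1)\Big)=a'+\theta_i,
\]
because the summand is $1$ for $c<a'$, is $\theta_i$ for $c=a'$, and is $0$ for $c>a'$. Evaluate this sum with $\ell$ layers. Each handles $v$ summands with $2v$ neurons, and carries the $v$ basis values and the partial sum. Subtracting $a'$ gives $\theta_i$.
\item With $\ell+3$ layers, compute $\dist(\theta_i+2-g,\pi\Z)$. The input is in range because $3\cdot2^{b_0}\le v^{\ell+3}/2$.
\end{enumerate}
The depth is $3\ell+7\le L$. The scalars carried are among $p$, $g$, $a+\pi/2$, $a'$, $\pi$ and the partial sum, so the width is at most $3v+6\le u-1$. Any remaining layers carry $\pi$ and the final distance, and the output is linear in these two.
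\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:relu}]
Each round will read $G$ digits in base $B=2^b$, where $G$ and $b$ are positive integers with
\begin{equation}\label{eq:Gb}
G\le\kappa,\qquad q:=\kappa+G(B-1)\le r,\qquad (G-1)b\le b_0 .
\end{equation}
We choose them at the end. Stage $t$ consists of the elements $(t,\nu,j)$, with $\nu\in[G]$ and $0\le j<B$, together with $\kappa-G$ \emph{fillers}. It has $q>\kappa$ elements.

\medskip\noindent\textbf{The plans.}
Let $\bar n=\max\{TGb,\lfloor b_0/2\rfloor\}$. We define a plan for every address $i\in\mathcal P$ and every position $\mu\in[\bar n]$. Set the offset $o=0$ if $\bar n=TGb$, and $o=\mu-1$ otherwise. In both cases $o<\mu\le o+TGb$. If $o>0$, then also $o+TGb\le b_0$.

Divide the binary positions $o+1,\dots,o+TGb$ into consecutive blocks of length $b$, indexed by the pairs $(t,\nu)$ in lexicographic order. Put
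\[
\pi_{t,\nu}=2^{-o}B^{-((t-1)G+\nu-1)},\qquad
h_t(\bm\xi)=\sum_{t'<t}\ \sum_{\nu=1}^G\ \sum_{j=0}^{B-1}\frac{j\,\pi_{t',\nu}}B\,\xi_{t',\nu,j}.
\]
The labels and gaps are
\[
p_{t,\nu,j}=i+\frac{\pi_{t,\nu}}2,\qquad g_{t,\nu,j}=2+h_t-2\pi_{t,1}+\Big(j+\frac12\Big)\frac{\pi_{t,\nu}}B .
\]
A filler in stage $t$ has label $p^*+1$ and gap $2+h_t-\frac32\pi_{t,1}$. All gaps are positive on $[0,1]^J$, since $\pi_{t,1}\le1$. Let $(t,\nu)$ be the block that contains position $\mu$. The test $\Lambda$ is the sum of $\xi_{t,\nu,j}$ over those $j$ whose $b$-bit expansion has a $1$ at the place corresponding to $\mu$. Fix one $\eta$ that is small enough for all plans and satisfies $\eta(p^*+1)\le1/2$.

\medskip\noindent\textbf{The network.}
Given bits $\omega_{i,\mu}$, let $\theta_i=\theta(\omega_{i,1},\dots,\omega_{i,\bar n})$ as in \eqref{eq:theta}, and let $\Psi$ be the network of Lemma~\ref{lem:network}. Define
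\[
\psi(\eff,\obj)=\Psi\Big(\frac{\obj}\eta,\ \frac{1-\eff}\eta\Big)+K\,\sigma\Big(\frac\obj\eta-p^*\Big).
\]
The second term needs one more neuron per layer, so $\psi$ is realized by our architecture. Since $\Psi$ is continuous, we can choose $K$ so large that $\psi>0$ on $[0,1]\times[\eta(p^*+1),1]$. Then all fillers have positive scores, and $\psi>0$ on $[0,1]\times[\frac12,1]$. The second term vanishes on the elements $(t,\nu,j)$. The same network is used for all plans.

\medskip\noindent\textbf{The selected cuts.}
Fix a plan $(i,\mu)$. Let $j_{t,\nu}=\lfloor B\fr(\theta_i/\pi_{t,\nu})\rfloor$, where $\fr$ denotes the fractional part. This is the integer formed by the bits of $\theta_i$ in block $(t,\nu)$. Let $F$ consist of all fillers and all elements $(t,\nu,j_{t,\nu})$. It has $\kappa$ elements in each stage, and $\Lambda(F)=\omega_{i,\mu}$.

The number $h_t(F)$ is the contribution to $\theta_i$ of the positions $o+1,\dots,o+(t-1)Gb$. It is therefore nondecreasing in $t$, at most $\theta_i$, and an integer multiple of $\pi_{t,1}$. At $F$, the gaps of stage $t$ lie strictly between $2+h_t(F)-2\pi_{t,1}$ and $2+h_t(F)-\pi_{t,1}$. Since $\pi_{t+1,1}\le\pi_{t,1}/2$, condition (b1) follows.

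Consider an element $(t,\nu,j)$, and write $\pi=\pi_{t,\nu}$ and
\[
z=\theta_i+2-g_{t,\nu,j}(F)=\theta_i-h_t(F)+2\pi_{t,1}-\Big(j+\frac12\Big)\frac\pi B>0 .
\]
If $o=0$, then $\theta_i-h_t(F)<\pi_{t,1}$, so $z<3\pi_{t,1}\le3\cdot2^{(G-1)b}\pi\le3\cdot2^{b_0}\pi$. If $o>0$, then $\pi\ge2^{-b_0}$, so $z<3\le3\cdot2^{b_0}\pi$. In both cases Lemma~\ref{lem:network} applies. Both $h_t(F)$ and $\pi_{t,1}$ are integer multiples of $\pi$, and hence
\[
\psi_{t,\nu,j}=\pi\left(\frac1{2B}-\dist\Big(\frac{\theta_i}\pi-\frac{j+1/2}B,\ \Z\Big)\right).
\]
As $\theta_i$ is not dyadic, this is positive for $j=j_{t,\nu}$ and negative for every other $j$. So the scores are positive on $F$ and negative outside $F$, which gives (b2) and (b3). Lemmas~\ref{lem:realize} and~\ref{lem:reduction} now apply with
\begin{equation}\label{eq:count}
D=|\mathcal P|\,\bar n=\Omega\big(W(b_0+R\,Gb)\big).
\end{equation}

\medskip\noindent\textbf{The choice of $G$ and $b$.}
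One choice satisfying \eqref{eq:Gb} is $G=1$ and $b=\lfloor\log_2(r-\kappa+1)\rfloor$. It gives $Gb=\Omega(\log r)$. Another is $b=\lfloor\log_2(r/\kappa)\rfloor\ge1$ and $G=\min\{\kappa,\,1+\lfloor b_0/b\rfloor\}$. Here $q\le\kappa B\le r$ and $Gb\ge\min\{\kappa b,b_0\}$. The better of the two satisfies
\[
Gb=\Omega\big(\log r+\min\{\kappa\log(r/\kappa),\,b_0\}\big)=\Omega\big(\min\{\kappa\log(r/\kappa),\ \log r+b_0\}\big).
\]
Since $b_0=\Theta(L\log u)$, substituting into \eqref{eq:count} gives $D=\Omega(D^*)$.
\end{proof}

\end{document}
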